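# MEAN SQUARE CONSISTENCY OF KERNEL REGRESSION ESTIMATES WHEN THE KERNEL CHANGES SIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Nadaraya–Watson estimate and its recursive version are studied for bounded kernels of bounded support, at a point where the design density is positive and the density, regression and conditional variance are continuous. The kernels making the first estimate consistent in mean square are characterized. A kernel of both signs can have this property and be Hölder continuous exactly when the exponent is below 1/2. Such kernels exist in every order and give the optimal rates. The recursive estimate is consistent in mean square for all admissible bandwidths and distributions only if the kernel is nonnegative. For some kernels its error grows faster than any power of $n$ at bandwidths for which the first estimate has the optimal rate.

*Key words and phrases:* Regression Function; Higher Order Kernel; Recursive Estimate; Mean Square Error; Small Denominators

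## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and that $X$ has a density $g$. Write $R$ and $\sigma^2$ for the conditional mean and variance of $Y$, and fix a point $x$. The distribution is called *regular* if $EY^2<\infty$, $g(x)>0$, and $g,R,\sigma$ are continuous at $x$. We deal with the estimates

$$\hat S_n=\frac{\sum_{i=1}^nY_iK\left(\frac{x-X_i}{h(n)}\right)}{\sum_{i=1}^nK\left(\frac{x-X_i}{h(n)}\right)},\tag{1}$$

$$\tilde S_n=\frac{\sum_{i=1}^nh^{-p}(i)Y_iK\left(\frac{x-X_i}{h(i)}\right)}{\sum_{i=1}^nh^{-p}(i)K\left(\frac{x-X_i}{h(i)}\right)}\tag{2}$$

of $R(x)$. As usual, an estimate is set to zero when its denominator vanishes.

Greblicki and Krzyżak (1980) proved that both converge in probability for every regular distribution, without requiring $K\ge0$. They obtained mean square convergence only for two companion estimates which use a known $g$, and showed that the errors of those two have a finite limiting ratio. They also questioned Noda's (1976) proof that (1) converges in mean square. We ask for which kernels (1) and (2) do converge in mean square, and whether the answer is the same for both.

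Moments of (1) with nonnegative kernels have been treated by Collomb (1977), Devroye (1981) and Doukhan and Lang (2009). The last authors note that nonnegativity excludes higher order bias reduction, and that without it they cannot handle the moments of the ratio. That these moments may fail to exist goes back to Härdle and Marron (1983). The customary remedy is to alter the denominator, see e.g. Fan (1993). We leave it unaltered.

By a *kernel* we mean a Borel function such that

$$\int K(z)\,dz=1,\qquad \sup|K|<\infty,\qquad K(z)=0\ \text{ for }\|z\|>1,\tag{3}$$

where $\|\cdot\|$ is the maximum norm. It has *order $r$* if $\int z^\gamma K(z)\,dz=0$ for all multi-indices with $1\le|\gamma|<r$. The bandwidths are positive, and we use the conditions

$$h(n)\to0,\tag{4}$$

$$t_n:=nh^p(n)\to\infty,\tag{5}$$

$$n^{-2}\sum_{i=1}^nh^{-p}(i)\to0.\tag{6}$$

Section 3 gives a necessary and sufficient condition on the kernel for (1). Section 4 determines how smooth a kernel of both signs can be if it is to satisfy this condition. Section 5 concerns (2).

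## 2. Preliminaries

We write $|A|$ for Lebesgue measure or cardinality, $E[\xi;A]$ for $E[\xi1_A]$, and $\operatorname{mse}(S_n)$ for $E(S_n-R(x))^2$. The letters $c,C$ stand for positive constants which may change from line to line.

Let $h_i=h(n)$ for estimate (1) and $h_i=h(i)$ for estimate (2). Put

$$w_i=h^p(n)/h_i^p,\qquad \xi_i=(x-X_i)/h_i,\qquad U_i=w_iK(\xi_i),$$

$$D=\sum_{i=1}^n U_i,\qquad Q=\sum_{i=1}^n U_i^2,\qquad N=\sum_{i=1}^n(Y_i-R(x))U_i,$$

and let $M$ be the number of nonzero $U_i$. For either estimate $S_n-R(x)=N/D$ when $D\ne0$. Conditioning on the $X_i$ gives

$$\operatorname{mse}(S_n)\ge E\Big[D^{-2}\sum_i\sigma^2(X_i)U_i^2;\ D\ne0\Big].\tag{7}$$

Finally, let

$$b_n=EN/ED,\qquad \Delta_n=E[MQ/D^2;\ 0<|D|\le1],\qquad d_K=\frac{\sigma^2(x)}{g(x)}\int K^2(z)\,dz.$$

**Lemma 1.** (reduction to small denominators). *Let the distribution be regular, and assume one of the following:*

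*(A) $S_n=\hat S_n$, and (4), (5) hold;*

*(B) $S_n=\tilde S_n$, $h(n)\sim kn^{-\alpha}$ with $0<\alpha<1/p$, and $g,R,\sigma$ are bounded on $\{u:\|u-x\|\le\sup_ih(i)\}$.*

*Then $b_n\to0$ and*

$$\operatorname{mse}(S_n)=(1+o(1))b_n^2+\frac{\kappa d_K+o(1)}{t_n}+O(\Delta_n),\tag{8}$$

*where $\kappa=1$ in case (A) and $\kappa=1/(1+\alpha p)$ in case (B).*

**Proof.** For large $n$, the weights $w_i$ are uniformly bounded, and so are $g,R,\sigma$ on all the windows $\|u-x\|\le h_i$. Moreover $\sum h_i^p\le Ct_n$ and $\sum w_i^2h_i^p\sim\kappa t_n$. A change of variables and continuity at $x$ give

$$ED\sim g(x)t_n,\qquad EN=o(t_n),\qquad \operatorname{var}N=(\kappa g^2(x)d_K+o(1))t_n,\qquad \operatorname{var}D\le Ct_n.$$

Since $M$ is a sum of independent indicators and $EM\le Ct_n$, we have $EM^4\le Ct_n^4$. Let $G=\{|D-ED|\le t_n^{3/4}\}$. Bernstein's inequality gives $P(G^c)\le2\exp(-c\sqrt{t_n})$. By the Schwarz inequality,

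$$E[N^2\mid X_1,\dots,X_n]\le CMQ\le CM^2,\tag{9}$$

and hence $E[N^2;G^c]=o(1/t_n)$.

The contribution of $G$ to the error is thus

$$(1+o(1))\,\frac{(EN)^2+\operatorname{var}N+o(1/t_n)}{(ED)^2},$$

which accounts for the first two terms of (8). The events $G^c\cap\{|D|>1\}$ and $\{D=0\}$ contribute at most $E[N^2;G^c]+R^2(x)P(G^c)=o(1/t_n)$. By (9), what remains is at most $C\Delta_n$. ∎

## 3. The consistency of $\hat S_n$

Let $B=\{K\ne0\}$ and $v=|B|$. Take independent points $V_1,V_2,\dots$ uniform on $B$, and put $Z_i=K(V_i)$, $T_m=Z_1+\dots+Z_m$ and

$$a_m=E\left[\frac{Z_1^2+\dots+Z_m^2}{T_m^2};\ 0<|T_m|\le1\right].$$

We call the kernel *stable* if

$$\sum_{m=1}^\infty s^ma_m<\infty\quad\text{for some }s>1.\tag{10}$$

Since $Z_1$ is bounded and $EZ_1=1/v>0$, we have $\varphi(\lambda):=Ee^{-\lambda Z_1}<1$ for all small $\lambda>0$. Also

$$P(T_m\le u)\le e^{\lambda u}\varphi^m(\lambda).\tag{11}$$

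In particular nonnegative kernels are stable, because for them $\sum Z_i^2\le T_m^2$.

**Theorem 1.** (mean square consistency of $\hat S_n$).

*(a) If $K$ is stable, then for every regular distribution and all bandwidths satisfying (4) and (5),*

$$\operatorname{mse}(\hat S_n)=(1+o(1))b_n^2+\frac{d_K+o(1)}{nh^p(n)}\to0.\tag{12}$$

*(b) If $K$ is not stable, then for every nonincreasing sequence satisfying (4) and (5) there is a regular distribution, with $g$ bounded and $Y=\pm1$, for which $\limsup\operatorname{mse}(\hat S_n)=\infty$.*

**Proof.** (a) Given the set of indices with $U_i\ne0$, the corresponding $\xi_i$ are independent and have a density on $B$ proportional to $g(x-h(n)z)$. This density is at most $(1+\varepsilon_n)/v$, where $\varepsilon_n\to0$. By (10), there is $\theta<1$ such that, for large $n$,

$$\Delta_n\le\sum_mP(M=m)\,m(1+\varepsilon_n)^ma_m\le CE\theta^M\le Ce^{-(1-\theta)EM}.$$

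Since $EM\sim vg(x)t_n$, Lemma 1 gives (12).

(b) Let $Y$ be a fair sign independent of $X$, so that $\operatorname{mse}(\hat S_n)=E[Q/D^2;D\ne0]$. If some $a_m$ is infinite, take $X$ uniform on a cube centered at $x$. For large $n$ the error is then at least $P(M=m)a_m=\infty$.

Otherwise $a_m\ge e^{-o(m)}$ along an infinite set of integers, to which we now restrict $m$. We build Cramér's exponential change of measure into the design. Fix $\lambda>0$ with $\varphi(\lambda)<1$ and $\lambda\sup|K|\le\log2$.

Let $n=n(m)$ be the first index with $vt_n\ge m$, and write $h=h(n)$. Monotonicity gives $t_n\le t_{n-1}n/(n-1)$. Hence $vt_n\sim m$ and $m/n\to0$. By monotone convergence, there is $0<\delta\le1/m$ such that restricting all of $V_1,\dots,V_m$ to $\|z\|>\delta$ retains at least half of the expectation $a_m$.

Consider any density satisfying

$$g(x-hz)=e^{-\lambda K(z)}\ \text{ for }\delta<\|z\|\le1,\qquad g(x-hz)\le2\ \text{ for }\|z\|\le\delta.\tag{13}$$

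Then $\pi=P(U_1\ne0)$ satisfies $n\pi\le(\varphi(\lambda)+o(1))m$. On $\{|T_m|\le1\}$ we have $\prod_{i\le m}e^{-\lambda Z_i}\ge e^{-\lambda}$. Keeping only the event $M=m$, we obtain

$$\operatorname{mse}(\hat S_n)\ge\binom nm(vh^p)^m(1-\pi)^{n-m}e^{-\lambda}\frac{a_m}2.$$

Now

$$\binom nm(vh^p)^m\ge\Big(1-\frac mn\Big)^m\frac{m^m}{m!}=e^{m-o(m)}.$$

Therefore, uniformly over the densities (13),

$$\operatorname{mse}(\hat S_n)\ge\exp\{(1-\varphi(\lambda))m-o(m)\}.\tag{14}$$

Take a sequence of such numbers $\lambda_j\downarrow0$. Choose $m_j$, with its associated $n_j$ and $\delta_j$, successively so large that the bound (14) exceeds $j$ and

$$h(n_1)\le1/8,\qquad h(n_j)\le\delta_{j-1}h(n_{j-1}).$$

On the disjoint shells $\delta_jh(n_j)<\|u-x\|\le h(n_j)$, define $g$ by the first formula of (13) with $\lambda=\lambda_j$. Put $g=1$ elsewhere in the cube $\|u-x\|\le1/8$. This uses mass at most $1/2$, and we spread the rest uniformly on a distant cube.

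The resulting density is bounded and satisfies (13) for every $j$. It is continuous at $x$ because $\lambda_j\to0$. Finally $\operatorname{mse}(\hat S_{n_j})>j$. ∎

Thus a kernel which merely keeps the error eventually bounded for every regular distribution already gives the full expansion (12). The next result shows that (10) has an arithmetic side.

**Corollary 1.** (two-valued kernels). *Let $K=a>0$ on a fraction $\pi\in(0,1)$ of $B$, and $K=-\theta a<0$ on the rest. Put $\tau=\theta/(1+\theta)$ and*

$$I=\tau\log\frac\tau\pi+(1-\tau)\log\frac{1-\tau}{1-\pi},\qquad \chi=\limsup_{m\to\infty}\frac1m\log\frac1{\rho_m},$$

*where $\rho_m$ is the least nonzero value of $|j-m\tau|$, $j\in\mathbb Z$. Then $I>0$, and $K$ is stable if and only if $2\chi<I$.*

**Proof.** The condition $\int K>0$ means $\pi>\tau$, so $I>0$. We have $T_m=a(1+\theta)(J-m\tau)$, where $J$ is binomial $(m,\pi)$. Thus every $a_m$ is finite. A bounded number of values of $J$ give $|T_m|\le1$, and by Stirling's formula each has probability $\exp\{-mI+O(\log m)\}$. Hence

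$$a_m\le\rho_m^{-2}\exp\{-mI+O(\log m)\},$$

and the reverse estimate holds whenever $a(1+\theta)\rho_m\le1$. Both implications follow. ∎

**Example.** Let $p=1$ and

$$K(z)=\begin{cases}a,&|z|\le\tau^{1/3},\\-\theta a,&\tau^{1/3}<|z|\le1,\end{cases}\tag{15}$$

with $a$ fixed by (3). This kernel has order four. It is stable whenever $\tau$ is not a Liouville number, since then $\chi=0$. It is unstable for $\tau=\sum1/q_j$, where $q_1=2$ and $q_{j+1}=2^{q_j^2}$, since then $\chi=\infty$. For $\theta=\sqrt2$ the kernel is stable and the denominator vanishes only when the window is empty. So stability is not an artifact of the convention for vanishing denominators.

## 4. The choice of the kernel and the rate of convergence

A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. We say that $K$ has modulus $\omega$ if $|K(z)-K(z')|\le C\omega(\|z-z'\|)$.

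Define $\ell_j$ by $\omega(\ell_j)=2^{-j}$. Concavity gives $\ell_{j+1}\le\ell_j/2$. Consequently $\sum4^j\ell_j<\infty$ is equivalent to

$$\int_0^1\frac{du}{\omega^2(u)}<\infty.\tag{16}$$

For smooth kernels the next lemma is the familiar nonexistence of moments. Its purpose is to locate the exact boundary.

**Lemma 2.** (infinite error). *Suppose that (16) fails, and that on some open cube $\Omega$ the kernel has modulus $\omega$ and takes both signs. If the distribution is regular, $\sigma(x)>0$ and (4) holds, then both estimates have infinite mean square error for all large $n$.*

**Proof.** Choose $a>0$ and a segment in $\Omega$ with $K<-3a$ at one end and $K>3a$ at the other. All small translates of the segment have the same property. Let $C_1$ be the constant in the modulus of $K$, and put $\varepsilon_j=C_12^{-j}$.

For $|y|\le3a$, each translate contains a point where $K=y$. For large $j$ it therefore contains a piece of length $\ell_j$ on which $|K-y|\le\varepsilon_j$. By Fubini's theorem,

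$$|\{z\in\Omega:|K(z)-y|\le\varepsilon_j\}|\ge c\ell_j.$$

Now let $|y|\le2a$ and apply this to $y+2\varepsilon_j$. No number lies in more than two of the intervals $[\varepsilon_j,3\varepsilon_j]$. Hence

$$\int_{\Omega\cap\{K\ne y\}}\frac{dz}{(K(z)-y)^2}\ge c\sum_{j\ge j_0}4^j\ell_j=\infty.\tag{17}$$

There is $i_0$ such that, for large $n$, both $g$ and $\sigma$ are bounded away from zero on $x-h_i\Omega$ for $i_0<i\le n$. For (1) we take $i_0=0$. For (2) we have $\sum_{i\le i_0}|U_i|\le Ch^p(n)\le a$ for large $n$.

With positive probability, $\xi_i\in\Omega$ and $0<|U_i|<a/n$ for all $i_0<i<n$. On this event $D=K(\xi_n)-y$, where $|y|\le2a$ and $y$ depends only on $X_1,\dots,X_{n-1}$. Also $\sigma^2(X_{n-1})U_{n-1}^2>0$. Integrating (7) first over $X_n$ and using (17) proves the lemma. ∎

**Remark.** This proof does not use the bounded support of $K$. It covers, for instance, higher order kernels built from the normal density.

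Call a kernel *dyadic* if there are $\eta>0$ and disjoint Borel sets $B_0,B_1,\dots\subset B$, covering $B$ up to a null set, such that

$$K(B_j)\subset\eta2^{-j}\mathbb Z,\qquad \sum_j4^j\mu_j<\infty,\quad\text{where }\ \mu_j=\sup_y|B_j\cap\{K=y\}|.$$

**Lemma 3.** (inverse moments). *Let $K$ be dyadic. Let $\zeta_1,\dots,\zeta_n$ be independent points of $\mathbb R^p$ with densities at most $C_0$ on $B$, and let $\nu_1,\dots,\nu_n$ be positive integers. Put $T=\sum\nu_iK(\zeta_i)$ and $T^{(i)}=T-\nu_iK(\zeta_i)$. Then, for $u>0$,*

$$E[T^{-2};\,0<|T|\le u]\le C\sum_{i=1}^nP\big(T^{(i)}\le u+\nu_i\sup|K|\big),\tag{18}$$

*where $C$ depends only on $K$ and $C_0$. In particular, $K$ is stable.*

**Proof.** Let $F_i$ denote the $i$th event on the right of (18). It does not depend on $\zeta_i$. On $\{0<|T|\le u\}$, consider the largest $j$ for which $B_j$ contains one of the points. Almost surely such a $j$ exists and $T\in\eta2^{-j}\mathbb Z$. So this event is covered, up to a null set, by the events

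$$F_i\cap\{\zeta_i\in B_j,\ T=l\eta2^{-j}\},\qquad i\le n,\quad j\ge0,\quad l\in\mathbb Z\setminus\{0\}.$$

Given the other points, the equation for $T$ determines $K(\zeta_i)$. The displayed event therefore has probability at most $C_0\mu_jP(F_i)$. The left side of (18) is at most

$$C_0\eta^{-2}\sum_j4^j\mu_j\ \sum_{l\ne0}l^{-2}\ \sum_iP(F_i).$$

This proves (18). Taking $\zeta_i=V_i$ and $\nu_i=1$ gives $a_m\le Cm^2P(T_{m-1}\le1+\sup|K|)$, and (11) yields (10). ∎

The following construction combines a Cantor staircase with the extrapolation device used for kernels by Schucany and Sommers (1977).

**Lemma 4.** (continuous dyadic kernels). *Let (16) hold. Every kernel $K_0$ of order $r$ is an $L^2$ limit of dyadic kernels of order $r$ having modulus $\omega$ on $\mathbb R^p$. If $r\ge3$, each of these can be chosen to take two opposite nonzero values on sets of positive measure.*

**Proof.** *The staircase.* We have $\ell_j<\ell_{j-1}/2$. Indeed, equality would make $\omega$ linear near zero, contrary to (16). Start from $[0,1]$, and at step $j\ge1$ replace each interval by its two end intervals of length $\ell_j$. The limiting Cantor set is null, because $2^j\ell_j\to0$.

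Let $\Phi$ be the continuous distribution function which increases by $2^{-j}$ across each interval of step $j$. It takes each odd multiple of $2^{-j}$ in $(0,1)$ on exactly one gap. That gap is opened at step $j$ and has length in $(0,\ell_{j-1})$. If $\ell_{j+1}<u'-u\le\ell_j$, then $[u,u']$ meets at most two intervals of step $j$. Hence

$$\Phi(u')-\Phi(u)\le2^{1-j}\le4\omega(u'-u),$$

so $\Phi$ has modulus $\omega$.

*A substitute for the indicator of a cube.* Let $d=r+p$, take $\delta>0$ with $\delta d(d+1)<1/2$, and put

$$\Psi(z)=\sum_{i=1}^d(-1)^{i-1}\binom di\Phi\left(\frac{1/2-\|z\|}{i\delta}-d\right).$$

This function has modulus $\omega$ and satisfies $|\Psi|\le2^d$. It vanishes for $\|z\|\ge1/2$ and equals one for $\|z\|\le1/2-\delta d(d+1)$. As $\delta\to0$, it tends in $L^2$ to the indicator of $\{\|z\|\le1/2\}$.

It also has the same moments of degree less than $r$ as this indicator. To see this, note that for $|\gamma|<r$ the function $F(u)=\int_{\|z\|\le u}z^\gamma dz$, $u\ge0$, is a polynomial of degree less than $d$. If $W$ has distribution function $\Phi$, then

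$$\int z^\gamma\Psi(z)\,dz=E\sum_{i=1}^d(-1)^{i-1}\binom diF\big(\tfrac12-i\delta(d+W)\big)=F(\tfrac12),$$

because differences of order $d$ annihilate $F$.

The $i$th term of $\Psi$ varies only on the shell $id\le(1/2-\|z\|)/\delta\le id+i$. These $d$ shells are disjoint. On each of them $\Psi$ is an integer plus a nonzero integer multiple of one staircase. Off the shells it is an integer.

*The kernel.* Consider step functions on the successive dyadic subdivisions of $[-1,1]^p$. They are dense in $L^2$. The map sending a function to its moments of degree less than $r$ is continuous and onto. It is therefore already onto for the step functions of some fixed subdivision. Hence the moment errors of a close step approximation to $K_0$ can be removed by adding a small step function.

On a given subdivision, the conditions of unit integral and order $r$ are linear equations with rational coefficients. Their rational solutions are dense among the real ones. We thus obtain a step kernel of order $r$, as close to $K_0$ as we please, with rational values $c_l$ on cubes of side $\rho$ and centers $z_l$. Put

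$$K(z)=\sum_lc_l\Psi\big((z-z_l)/\rho\big).$$

This is a kernel of order $r$ with modulus $\omega$, and it is close to $K_0$ for small $\delta$.

Let $1/\eta$ be a common denominator of the $c_l$. For $j\ge1$, let $B_j$ be the part of $B$ corresponding to gaps opened at step $j$, and let $B_0$ be the part off the shells. Then $K(B_j)\subset\eta2^{-j}\mathbb Z$. There are finitely many shells, and in each of them a nonzero value of $K$ corresponds to at most one gap. Thus $\mu_j\le C\ell_{j-1}$ for $j\ge1$, and $K$ is dyadic.

If $r\ge3$, the vanishing second moments force $c_l=A\eta$ and $c_{l'}=-A'\eta$ for some $l,l'$ and positive integers $A,A'$. On the shell $i=1$, the function $\Psi$ is $d$ times the staircase. For large $j$, take the staircase values $A'2^{-j}$ and $A2^{-j}$ in the two cubes respectively. They give $K=\pm dAA'\eta2^{-j}$ on sets of positive measure. ∎

**Theorem 2.** (smoothness of stable kernels). *For a modulus $\omega$ the following are equivalent:*

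*(i) condition (16) holds;*

*(ii) some stable kernel with modulus $\omega$ takes both signs;*

*(iii) for every $r$, the stable kernels of order $r$ with modulus $\omega$ are $L^2$-dense among the kernels of order $r$.*

*In particular, in every dimension, a stable kernel of both signs can be Hölder continuous with a given exponent if and only if that exponent is less than $1/2$.*

**Proof.** Lemmas 3 and 4 show that (i) implies (iii). Taking $r=3$ in (iii) gives (ii). Lemma 2 and Theorem 1(a) show that (ii) implies (i). ∎

Suppose now that $K$ has order $r$ and that $g,R$ are $r$ times continuously differentiable near $x$. Taylor's theorem gives $b_n=(c_K+o(1))h^r(n)$ for estimate (1), where

$$c_K=\frac{(-1)^r}{g(x)}\sum_{|\gamma|=r}\frac{\partial^\gamma[(R-R(x))g](x)}{\gamma!}\int z^\gamma K(z)\,dz.$$

Substitution in (12) gives:

**Corollary 2.** (rate of $\hat S_n$). *If, in addition, the distribution is regular, $K$ is stable and $h(n)=kn^{-1/(2r+p)}$, then*

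$$n^{2r/(2r+p)}\operatorname{mse}(\hat S_n)\to c_K^2k^{2r}+d_Kk^{-p}.$$

This is the optimal rate of Stone (1980). Both $c_K$ and $d_K$ depend continuously on $K$ in $L^2$. So the constant which the formal expansion assigns to any kernel of order $r$, even one whose true error is infinite, is approached arbitrarily closely by continuous stable kernels.

## 5. Consistency and lower bounds for $\tilde S_n$

In the lower bounds we take $h(n)=kn^{-\alpha}$, write $\beta=\alpha p\in(0,1)$, and assume that the distribution is regular with

$$\sigma(x)>0,\qquad P(\|X-x\|>k)>0.\tag{19}$$

The second condition allows the first windows to be empty. Uniformly for $\beta$ in a compact subset of $(0,1)$, we then have

$$P(U_i=0)\ge\exp(-Ci^{-\beta})\quad\text{for all }i,\tag{20}$$

and there is $i_0$ such that, for $i>i_0$ and $\|z\|\le1$,

$$h^p(i)g(x-h(i)z)\ge ci^{-\beta},\qquad \sigma^2(x-h(i)z)\ge c.\tag{21}$$

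For large $i$ these estimates follow from continuity at $x$. For the remaining $i$, (20) follows from (19). The first expression in (21) is the density of $\xi_i$.

Part (a) of the next theorem is routine and is included to complete the characterization.

**Theorem 3.** (mean square consistency of $\tilde S_n$).

*(a) If $K\ge0$ almost everywhere, then $\operatorname{mse}(\tilde S_n)\to0$ for every regular distribution and all bandwidths satisfying (4) and (6).*

*(b) For any other kernel, and every regular distribution satisfying (19), there is a dense $G_\delta$ set of $\alpha\in(0,1/p)$ for which $h(n)=kn^{-\alpha}$ gives $\limsup\operatorname{mse}(\tilde S_n)=\infty$.*

**Proof.** (a) We have $ED/t_n\to g(x)$ and

$$t_n^{-2}\operatorname{var}D\le t_n^{-2}EQ\le Cn^{-2}\sum_{i\le n}h^{-p}(i)\to0.$$

Hence $P(D=0)\to0$. Let $W_i=U_i/D$, with $W_i=0$ if $D=0$. Then $\sum W_i^2\le1$, and $\sum W_i^2\to0$ in probability.

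Given $\varepsilon>0$, choose $i_1$ so that $|R-R(x)|\le\varepsilon$ and $\sigma\le C$ on all windows with $i>i_1$. The sum $\sum_{i\le i_1}W_i(Y_i-R(x))$ tends to zero in $L^2$ by dominated convergence. The remaining sum has mean square at most $\varepsilon^2+CE\sum W_i^2$, which tends to $\varepsilon^2$.

(b) Fix an interval $J=[\beta_1,\beta_2]\subset(0,1)$ and an integer $L$. Choose $a,b>0$ with $a$ and $-b$ in the support of $Z_1$, and positive integers $m_+,m_-$ with

$$2^{\beta_1}<\frac{bm_-}{am_+}<2^{\beta_2}.$$

Let $I_-=\{l+1,\dots,l+m_-\}$, $I_+=\{2l+1,\dots,2l+m_+\}$ and $I=I_-\cup I_+$. As $l\to\infty$,

$$l^{-\beta}\Big(a\sum_{i\in I_+}i^\beta-b\sum_{i\in I_-}i^\beta\Big)\to am_+2^\beta-bm_-.$$

The limit has opposite signs at the ends of $J$. Fix a sufficiently large $l>\max(i_0,L)$. With positive probability, the smooth function $f(\beta)=\sum_{i\in I}i^\beta Z_i$ then changes sign on $J$. In that case $\int_Jf^{-2}1_{\{f\ne0\}}\,d\beta=\infty$.

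By Tonelli's theorem, the function

$$F(\beta)=E\Big[f^{-2}(\beta)\sum_{i\in I}Z_i^2;\ f(\beta)\ne0\Big]$$

has infinite integral over $J$. It is lower semicontinuous by Fatou's lemma. So it exceeds any given number on some nonempty open subset of $J$.

Take $n=2l+m_+$, and restrict (7) to the event that $U_i\ne0$ exactly for $i\in I$. By (20) and (21), $\operatorname{mse}(\tilde S_n)\ge c'F(\beta)$, with $c'>0$ independent of $\beta\in J$. Since $J$ was arbitrary, the set

$$\{\beta:\ \sup_{n\ge L}\operatorname{mse}(\tilde S_n)>L\}$$

has dense interior. Intersecting these interiors over $L$ and using Baire's theorem completes the proof. ∎

Theorem 3 does not decide the case of a given exponent such as $1/(2r+p)$. We now do so for a class of kernels which includes those of Lemma 4 with $r\ge3$.

We use a theorem of Besicovitch (1940): if $p_1,\dots,p_s$ are distinct primes and $d\ge2$ is an integer, the numbers $\prod p_j^{e_j/d}$, with integers $0\le e_j<d$, are linearly independent over the rationals. The other ingredient is a weighted form of the classical pigeonhole argument for close subset sums.

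**Theorem 4.** (divergence of $\tilde S_n$). *Suppose that, for some $a>0$, the kernel takes each of the values $a$ and $-a$ on a set of positive measure. Let the distribution be regular and satisfy (19), and let $h(n)=kn^{-\alpha}$. Then, for every rational $\alpha\in(0,1/p)$ and for all but countably many irrational ones,*

$$\operatorname{mse}(\tilde S_n)\ge\exp\big(cn^{1-2\alpha p/3}\big)\quad\text{for all large }n.$$

**Proof.** Exclude every $\beta$ which is a zero of some nonempty finite sum $\sum\pm i^\beta$ over distinct squarefree integers. Each such sum is a nonzero analytic function, so only countably many $\beta$ are excluded. By Besicovitch's theorem, no rational $\beta\in(0,1)$ is among them.

Let $I$ be the set of squarefree integers in $(i_0,n]$. The squarefree integers have density $6/\pi^2$, so $|I|\ge n/2$ for large $n$. For nonzero $\epsilon\in\{-1,0,1\}^I$, let $|\epsilon|$ be the number of its nonzero coordinates, and put $s(\epsilon)=\sum\epsilon_ii^\beta\ne0$.

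Consider the event that $K(\xi_i)=a\epsilon_i$ for $i\in I$ and $K(\xi_i)=0$ for all other $i\le n$. By (20) and (21), its probability is at least $\exp(-Cn^{1-\beta})q^{|\epsilon|}$, where $q=cn^{-\beta}$. These events are disjoint. Hence (7) gives

$$\operatorname{mse}(\tilde S_n)\ge c\exp(-Cn^{1-\beta})\,\Sigma,\qquad \Sigma=\sum_{\epsilon\ne0}\frac{q^{|\epsilon|}}{s^2(\epsilon)}.\tag{22}$$

For $A\subset I$ write $s_A=\sum_{i\in A}i^\beta$. Grouping ordered pairs of sets according to $\epsilon=1_A-1_{A'}$, we get

$$\sum_{A\ne A'}\frac{q^{|A|+|A'|}}{(s_A-s_{A'})^2}=\sum_{\epsilon\ne0}\frac{q^{|\epsilon|}(1+q^2)^{|I|-|\epsilon|}}{s^2(\epsilon)}\le e^{nq^2}\Sigma.\tag{23}$$

Take $m=\lfloor nq^{2/3}/(2e)\rfloor$. The sets of size $m$ give

$$H=\binom{|I|}m\ge\Big(\frac n{2m}\Big)^m$$

distinct numbers $s_A$ in $[0,n^2]$. By Jensen's inequality, the inverse squares of the gaps between consecutive ones add up to at least $(H-1)^3/n^4$. The left side of (23) is therefore at least

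$$\frac{q^{2m}H^3}{8n^4}\ge\frac1{8n^4}\Big(\frac{nq^{2/3}}{2m}\Big)^{3m}\ge\frac{e^{3m}}{8n^4}.$$

Now $m$ is of order $n^{1-2\beta/3}$, which dominates $n^{1-\beta}$, $nq^2$ and $\log n$. The theorem follows from (22) and (23). ∎

For dyadic kernels, an asymptotically negligible change of the bandwidths removes the divergence.

**Theorem 5.** (rounded bandwidths). *Let $K$ be dyadic. Let the distribution be regular, with $g,R,\sigma$ bounded on $\|u-x\|\le k$. For $0<\alpha<1/p$ put*

$$h(n)=k\lceil n^{\alpha p}\rceil^{-1/p}.$$

*Then*

$$\operatorname{mse}(\tilde S_n)=(1+o(1))b_n^2+\frac{d_K+o(1)}{(1+\alpha p)nh^p(n)}\to0.$$

*If also $K$ has order $r$, the functions $g,R$ are $r$ times continuously differentiable near $x$, and $\alpha=1/(2r+p)$, then*

$$n^{2r/(2r+p)}\operatorname{mse}(\tilde S_n)\to\frac{c_K^2k^{2r}}{(1-r\alpha)^2}+\frac{d_K}{k^p(1+\alpha p)}.$$

**Proof.** Apply (18) with $\zeta_i=\xi_i$, $\nu_i=\lceil i^{\alpha p}\rceil$ and $u=\nu_n$. Here $D=T/\nu_n$, $\nu_i\le\nu_n\le n$ and $MQ\le Cn^2$. Hence, by Bernstein's inequality,

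$$\Delta_n\le Cn^5P(D\le1+2\sup|K|)\le Cn^5e^{-ct_n}=o(1/t_n).$$

Lemma 1 gives the first assertion. For the second, Taylor's theorem gives

$$b_n=(c_K+o(1))\frac1n\sum_{i=1}^nh^r(i)=\frac{c_K+o(1)}{1-r\alpha}\,h^r(n).\qquad∎$$

To compare the two estimates, take $p=1$ and kernel (15) with $\theta=1$, or any kernel of order four from Lemma 4. Let the distribution satisfy (19) and the assumptions of Theorem 5 with $r=4$. For $h(n)=kn^{-1/9}$,

$$\operatorname{mse}(\hat S_n)=O(n^{-8/9}),\qquad \operatorname{mse}(\tilde S_n)\ge\exp(cn^{25/27}).$$

For the asymptotically equivalent sequence $h(n)=k/\lceil n^{1/9}\rceil$, both errors are $O(n^{-8/9})$. The finite ratio of recursive to nonrecursive error, found by Greblicki and Krzyżak for known $g$, can thus become infinite when $g$ is estimated.

**Remark.** We have not determined whether the divergence in Theorem 3(b) occurs at every exponent for every kernel of both signs. Nor does criterion (10) cover kernels of unbounded support.
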